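\documentclass[11pt, oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\poly}{\Pi}
\newcommand{\de}{\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\traceP}{\mathcal{T}}
\newcommand{\lap}{\mathcal{L}}
\newcommand{\class}{\mathcal{M}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\shc}{shc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
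\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp error bounds for the von Neumann entropy]{Sharp error bounds for the approximation of the von Neumann entropy via polynomials and probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error of best uniform approximation of $x\log x$ on $[a,b]$ by polynomials of degree $k$, which governs several algorithms for the von Neumann entropy of large matrices. For every $k\ge1$ and all $0\le a<b$ we determine this error within a factor $(1+\frac1{2k})^2$, in terms of a single function of one variable. This sharpens an upper bound of Benzi, Rinelli and Simunec by an unbounded factor, gives two-sided estimates with best possible constants, and joins the classical asymptotics for $a>0$ and for $a=0$ in one uniform formula. We also find the worst-case error of distance-$d$ probing for symmetric diagonally dominant $M$-matrices, within a factor $2e$. For graph Laplacians it has order $d^{-3}$, while polynomial approximation alone gives only $d^{-2}$.
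\end{abstract}

\maketitle

\section{Introduction}

For a symmetric positive semidefinite matrix $A\in\R^{n\times n}$, let
\[
S(A)=-\trace f(A),\qquad f(x)=x\log x,\quad f(0)=0.
\]
When $A$ has unit trace, this is its von Neumann entropy. It measures how mixed a quantum state is, and it serves as a complexity index for a network when $A$ is a scaled graph Laplacian \cite{BGS}. For large $n$ one has to approximate $S(A)$ without computing the spectrum. If the eigenvalues lie in $[a,b]$, the a priori analysis of probing \cite{FSS,FRS} and of Lanczos-type methods \cite{BRS,RSV} leads to the quantity
\[
E_k(f,[a,b])=\min_{p\in\poly_k}\max_{x\in[a,b]}\abs{f(x)-p(x)},
\]
where $\poly_k$ is the space of real polynomials of degree at most $k$. Throughout the paper $0\le a<b$, and
\begin{equation}\label{eq:notation}
\gamma=\frac ab,\qquad h=\frac{b-a}2,\qquad q=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}=e^{-\tau}.
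\end{equation}

Wihler, Bessire and Stefanov \cite{WBS} obtained $E_k(f,[0,b])\le b/(2k(k+1))$ by truncating a Chebyshev series, and their polynomial is still in use \cite{CGW}. The best explicit estimate that we know of is due to Benzi, Rinelli and Simunec \cite[Theorem~2.2]{BRS}:
\begin{equation}\label{eq:BRS}
E_k(f,[a,b])\le b\,(1-\sqrt\gamma)\,\frac{1+\gamma+2k\sqrt\gamma}{4(k^2-1)}\,q^k,\qquad k\ge2.
\end{equation}
For a fixed interval, the behavior as $k\to\infty$ is classical. If $a>0$, Bernstein's theory of functions with a real singular point gives $E_k\sim hq^k/k^2$; see \cite{Bernstein26}, \cite[Section~7.5]{Timan}, and \cite{NPVY} for a modern treatment of powers of $x$. If $a=0$, Ibragimov \cite{Ibragimov} proved that $k^2E_k$ converges, and the limit is not the one obtained by setting $a=0$ in the previous formula. Neither statement covers the range $k\asymp\sqrt{b/a}$, which is the relevant one for ill conditioned matrices. In that range we are aware of results for related functions, such as a lower bound for $\log x$ \cite[Lemma~5]{WY} and a limit problem for the sign function \cite{EY}, but not of a uniform asymptotic formula for $f$.

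Our main result, proved in Section~\ref{subsec:polynomial}, is that for all $k\ge1$ and all intervals
\begin{equation}\label{eq:intro}
\frac{hq^k}{(k+\frac12)^2}\,\Phi(k\tau)\;\le\;E_k(f,[a,b])\;\le\;\frac{hq^k}{k^2}\,\Phi(k\tau).
\end{equation}
Here $\Phi$ is a fixed continuous nondecreasing function, with $0.42<\Phi(0)<0.48$ and limit $1$ at infinity. It is defined by an extremal problem, and we enclose it between two elementary functions. The upper bound in \eqref{eq:intro} is always smaller than \eqref{eq:BRS}, by a factor of order $1+k\sqrt\gamma$, and the lower bound shows that at most a factor $1+O(1/k)$ remains to be gained. The proof starts from the integral representation used in \cite{BRS}, where the errors of the individual resolvents are added up. In Section~\ref{subsec:exact} we replace that inequality with an identity.

In Section~\ref{subsec:laplacians} we turn to the graph entropy. The bound in \cite[Corollary~3.2]{BRS} for distance-$d$ probing decays like $d^{-2}$ when $a=0$, and by \eqref{eq:intro} no estimate of $E_d$ can give a better rate. However, it is reported in \cite[Section~5.1]{BRS} that the exponent $3$ sometimes fits the observed errors better. We prove that the error is at most $6.54\,nb/d^3$ for every graph Laplacian and every distance-$d$ coloring. This order is attained by cycles, and it fails for general positive semidefinite matrices.

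The paper has the following structure. Section~\ref{sec:properties} deals with the scalar approximation problem, Section~\ref{sec:trace} with trace estimation, and Section~\ref{sec:conclusions} lists what remains open.

\section{Properties of the entropy function}
\label{sec:properties}

As in \cite[Section~2.1]{BRS}, we write
\begin{equation}\label{eq:integral}
f(x)=\int_0^\infty\Big(\frac{x}{1+s}-1+\frac{s}{x+s}\Big)\de s,\qquad x\ge0.
\end{equation}
For $x\in[0,b]$ the modulus of the integrand is at most $b(b+1)/((1+s)(b+s))$, and only its last term lies outside $\poly_1$. Since $h\cosh\tau=(a+b)/2$, we can substitute
\begin{equation}\label{eq:subst}
x=h(\cosh\tau-y),\quad y\in[-1,1],\qquad s=h(\cosh t-\cosh\tau),\quad t>\tau,
\end{equation}
and this gives
\begin{equation}\label{eq:kernel}
\frac{s\,\de s}{x+s}=h\,(\cosh t-\cosh\tau)\,\frac{\sinh t}{\cosh t-y}\,\de t.
\end{equation}
The last fraction is a Poisson kernel: with $r=e^{-t}$ and $z=e^{\iu\theta}$,
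\begin{equation}\label{eq:poisson}
\frac{\sinh t}{\cosh t-\cos\theta}=\frac{1-r^2}{\abs{z-r}^2}=1+\re\frac{2r}{z-r}=1+2\sum_{j\ge1}r^j\cos j\theta.
\end{equation}

\subsection{An exact formula for the error}
\label{subsec:exact}

Let $\Sigma\subset[0,\infty)$ contain $0$. A family of functions $(F_t)_{t>0}$ is called \emph{$\Sigma$-admissible} if
\[
F_t(w)=\sum_j\alpha_j(t)e^{-\lambda_jw}\qquad\text{and}\qquad F_t(t)=1\quad\text{for all }t>0,
\]
where the sum is finite, the $\lambda_j\in\Sigma$ do not depend on $t$, and the $\alpha_j$ are bounded real Borel functions. For a finite positive measure $\nu$ on $(0,\infty)$ we put
\begin{equation}\label{eq:Lambda}
\Lambda_\Sigma(\nu)=\inf_F\,\sup_{\theta\in\R}\int\abs{F_t(\iu\theta)}^2\,\de\nu(t),
\end{equation}
the infimum being over all $\Sigma$-admissible families. We write $\Lambda_k$ when $\Sigma=\{0,1,\dots,k\}$. In that case $F_t(w)=P_t(e^{-w})$, with $P_t\in\poly_k$ and $P_t(e^{-t})=1$. It is clear that $\Lambda_\Sigma(\nu)$ is positively homogeneous and nondecreasing in $\nu$, and nonincreasing in $\Sigma$.

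\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{enumerate}[(i)]
\item If $\nu'$ is the image of $\nu$ under $t\mapsto Nt$, $N>0$, then $\Lambda_{[0,N]}(\nu)=\Lambda_{[0,1]}(\nu')$.
\item If $\nu'$ is the image of $\nu$ under $t\mapsto t+\delta$, $\delta>0$, then $\Lambda_\Sigma(\nu)\le\Lambda_\Sigma(\nu')$.
\item For every $c>0$, $\displaystyle\int\frac{4ct}{(t+c)^2}\,\de\nu(t)\le\Lambda_\Sigma(\nu)\le\int\de\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the correspondence $F_t(w)=G_{Nt}(Nw)$ between admissible families.

For (ii), let $G$ be admissible. Then so is $F_t(w)=G_{t+\delta}(w+\delta)$. The probability density $\pi_\delta(u)=\delta/(\pi(\delta^2+u^2))$ satisfies $\int_\R e^{-\iu\lambda u}\pi_\delta(u)\,\de u=e^{-\lambda\delta}$ for $\lambda\ge0$, so
\[
\abs{F_t(\iu\theta)}^2=\abs*{\int_\R G_{t+\delta}(\iu\theta+\iu u)\,\pi_\delta(u)\,\de u}^2\le\int_\R\abs{G_{t+\delta}(\iu\theta+\iu u)}^2\,\pi_\delta(u)\,\de u.
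\]
Integration with respect to $\nu$ gives (ii).

The upper bound in (iii) comes from $F_t\equiv1$. For the lower bound, note that $F_t$ is bounded in the right half-plane. By Cauchy's formula and the Cauchy--Schwarz inequality,
\[
\frac1{(t+c)^2}=\abs*{\frac1{2\pi}\int_\R\frac{F_t(\iu\theta)}{(c+\iu\theta)(t-\iu\theta)}\,\de\theta}^2\le\frac1{4ct}\int_\R\abs{F_t(\iu\theta)}^2\,\pi_c(\theta)\,\de\theta.
\]
It remains to multiply by $4ct$ and integrate with respect to $\nu$.
\end{proof}

We need some standard facts on orthogonal polynomials on the unit circle $\T$; see \cite[Sections~1.7, 2.2 and~3.2]{Simon}. Let $\mu$ be a probability measure on $\T$ with infinite support, invariant under conjugation. Its orthonormal polynomials $\varphi_j$ and second kind polynomials $\psi_j$ have real coefficients. Fix $k$ and write $\varphi=\varphi_k$, $\psi=\psi_k$, $\varphi^*(z)=z^k\varphi(1/z)$, $\psi^*(z)=z^k\psi(1/z)$ and $K(z,r)=\sum_{j=0}^k\varphi_j(z)\varphi_j(r)$. Then $\psi^*(0)=\varphi^*(0)$, we have $\varphi^*\ne0$ and $\abs\varphi\le\abs{\varphi^*}$ in the closed unit disk, and
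\begin{equation}\label{eq:opuc}
\varphi^*\psi+\varphi\psi^*=2z^k,\qquad(1-r^2)K(r,r)=\varphi^*(r)^2-r^2\varphi(r)^2\quad(r\in\R).
\end{equation}

\begin{proposition}\label{prop:exact}
Let $k\ge0$, let $\nu$ be a finite positive measure on $(\tau,\infty)$, and put
\[
\kappa_t(y)=\frac{e^{kt}\sinh^2t}{\cosh t-y}.
\]
Let $g=\int g_t\,\de\nu(t)$, where $g_t(y)$ is continuous on $(\tau,\infty)\times[-1,1]$, $g_t-\kappa_t\in\poly_k$ for all $t$, and $\int\norm{g_t}_\infty\,\de\nu(t)<\infty$. Then
\[
E_k(g,[-1,1])=\Lambda_k(\nu).
\]
\end{proposition}

\begin{proof}
We keep the notation $r=e^{-t}$, $z=e^{\iu\theta}$. For an admissible family $F_t(w)=P_t(e^{-w})$ let $Q_P(z)=\int\abs{P_t(z)}^2\de\nu(t)$, which is continuous on $\T$.

We first show that $E_k\le\Lambda_k(\nu)$. Since $P_t(r)=1$, we have
\[
\frac{P_t(z)^2}{z^k}\,\frac{1-rz}{z-r}=\frac{1-r^2}{r^k(z-r)}+\frac{U_t(z)}{z^k}\qquad\text{with }U_t\in\poly_{2k}.
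\]
Denote the real part of the left-hand side by $\varepsilon_t(\cos\theta)$. From \eqref{eq:poisson} and $e^{kt}\sinh t=(1-r^2)/(2r^{k+1})$ we get $\varepsilon_t-\kappa_t\in\poly_k$. Moreover $\abs{\varepsilon_t(\cos\theta)}\le\abs{P_t(z)}^2$, because $\abs{1-rz}=\abs{z-r}$. Thus $t\mapsto g_t-\varepsilon_t$ is an integrable function with values in the finite dimensional space $\poly_k$. Its integral $p\in\poly_k$ satisfies $\abs{(g-p)(\cos\theta)}\le Q_P(z)$, and the claim follows.

For the converse, observe that the admissible families form a convex set and that $Q_P(z)$ is convex in $P$. Hence the set of real $u\in C(\T)$ such that $u\ge Q_P$ for some $P$ is convex. It is stable under the addition of nonnegative functions, and it does not meet the open convex set $\{u:\max u<\Lambda_k(\nu)\}$. By the Hahn--Banach theorem there is a probability measure $\mu_0$ with $\int Q_P\,\de\mu_0\ge\Lambda_k(\nu)$ for all $P$. As $Q_P(\bar z)=Q_P(z)$, we may take $\mu_0$ invariant under conjugation. Fix $\epsilon\in(0,1)$ and let $\mu=(1-\epsilon)\mu_0+\epsilon\,\de\theta/(2\pi)$. Since $K(r,r)\ge1$, the choice $P_t(z)=K(z,r)/K(r,r)$ is admissible, and $\int\abs{P_t}^2\de\mu=1/K(r,r)$. Therefore
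\begin{equation}\label{eq:christoffel}
\int\frac{\de\nu(t)}{K(r,r)}\ge(1-\epsilon)\Lambda_k(\nu).
\end{equation}

For $-1<\xi<1$ the function $C_\xi=(\psi^*+\xi z\psi)/(\varphi^*-\xi z\varphi)$ is analytic in the closed disk, and $C_\xi(0)=1$. The first identity in \eqref{eq:opuc} yields
\[
\re C_\xi=\frac{1-\xi^2}{\abs{\varphi^*-\xi z\varphi}^2}\quad\text{on }\T,\qquad C_\xi-C_{-\xi}=\frac{4\xi z^{k+1}}{(\varphi^*)^2-\xi^2z^2\varphi^2}.
\]
In particular $\re C_{\pm\xi}\,\de\theta/(2\pi)$ are probability measures with the same trigonometric moments up to order $k$. So the functional
\[
J_\xi(u)=\frac1{4\pi}\int_0^{2\pi}u(\cos\theta)\,\re(C_\xi-C_{-\xi})(e^{\iu\theta})\,\de\theta
\]
has norm at most $1$ on $C[-1,1]$ and vanishes on $\poly_k$. Consequently $E_k\ge J_\xi(g)=\int J_\xi(\kappa_t)\,\de\nu(t)$. By \eqref{eq:poisson} and Poisson's formula,
\[
J_\xi(\kappa_t)=\frac{1-r^2}{4r^{k+1}}\,(C_\xi-C_{-\xi})(r)=\frac{\xi(1-r^2)}{\varphi^*(r)^2-\xi^2r^2\varphi(r)^2}.
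\]
As $\xi$ goes from $0$ to $1$, this increases to $1/K(r,r)$ by \eqref{eq:opuc}. Monotone convergence and \eqref{eq:christoffel} give $E_k\ge(1-\epsilon)\Lambda_k(\nu)$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{remark}\label{rem:chebyshev}
For a point mass, Proposition~\ref{prop:exact} and Lemma~\ref{lem:basic}(iii) give Chebyshev's formula $E_k(\kappa_t,[-1,1])=1$ \cite{Akhiezer}. The choice $P_t\equiv1$ therefore corresponds to the bound in \cite[Lemma~2.1]{BRS}. Writing an error curve as the real part of a function with a Blaschke factor is a classical device, which also underlies the Carath\'eodory--Fej\'er method \cite{GT}. The measures in the second half of the proof are Bernstein--Szeg\H{o} measures \cite{Simon}.
\end{remark}

\subsection{Polynomial approximation}
\label{subsec:polynomial}

On $(\tau,\infty)$ consider the finite measures
\[
\de\nu_{k,\tau}(t)=\frac{\cosh t-\cosh\tau}{\sinh t}\,e^{-k(t-\tau)}\,\de t,\qquad\de\omega_{N,\tau}(t)=\frac{t^2-\tau^2}{2t}\,e^{-N(t-\tau)}\,\de t,
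\]
where $k\ge1$ and $N>0$. The right-hand side of \eqref{eq:kernel} equals $hq^k\kappa_t(y)\,\de\nu_{k,\tau}(t)$, so Proposition~\ref{prop:exact} applied to \eqref{eq:integral} gives
\begin{equation}\label{eq:exact}
E_k(f,[a,b])=hq^k\Lambda_k(\nu_{k,\tau}),\qquad k\ge1.
\end{equation}
We define
\begin{equation}\label{eq:Phi}
\Phi(\beta)=\Lambda_{[0,1]}(\omega_{1,\beta}),\qquad\beta\ge0.
\end{equation}
The image of $\omega_{N,\tau}$ under $t\mapsto Nt$ is $N^{-2}\omega_{1,N\tau}$. Hence, by Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:scaling}
\Lambda_{[0,N]}(\omega_{N,\tau})=\frac{\Phi(N\tau)}{N^2}.
\end{equation}

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is continuous and nondecreasing, and
\begin{equation}\label{eq:Phi-bounds}
\frac{(\beta+1)^2}{\beta^2+3\beta+3}\le\Phi(\beta)\le\frac{2\beta+1}{2\beta+2}.
\end{equation}
\end{lemma}

\begin{proof}
In the variable $u=t-\beta$, the density of $\omega_{1,\beta}$ is $\frac12\big(u+\frac{\beta u}{\beta+u}\big)e^{-u}$, which increases with $\beta$. So for $\delta>0$ the measure $\omega_{1,\beta+\delta}$ dominates the translate of $\omega_{1,\beta}$ by $\delta$, and $\Phi(\beta)\le\Phi(\beta+\delta)$ by Lemma~\ref{lem:basic}(ii). On the other hand $\omega_{1,\beta+\delta}\le e^\delta\omega_{1,\beta}$, so $\Phi(\beta+\delta)\le e^\delta\Phi(\beta)$ and $\Phi$ is continuous.

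Both inequalities in \eqref{eq:Phi-bounds} come from Lemma~\ref{lem:basic}(iii) and Jensen's inequality. Since $\beta u/(\beta+u)$ is concave in $u$, the mass of $\omega_{1,\beta}$ is at most $\frac12(1+\frac\beta{\beta+1})$. The measure $2t\,\de\omega_{1,\beta}=u(2\beta+u)e^{-u}\de u$ has mass $2\beta+2$, and the mean of $t$ with respect to it is $c=(\beta^2+3\beta+3)/(\beta+1)$. By convexity of $(t+c)^{-2}$ we obtain $\Phi(\beta)\ge2c(2\beta+2)/(2c)^2=(\beta+1)/c$.
\end{proof}

Comparing polynomials with entire functions of exponential type is an idea of Bernstein \cite{Bernstein38}, and the passage back to polynomials is traditionally done by periodization, as for Levitan polynomials \cite{Akhiezer}. The next lemma is a periodization with a weight adapted to $\tau$. Let $\shc x=\sinh(x)/x$, with $\shc0=1$.

\begin{lemma}\label{lem:period}
Let $k\ge1$, $\tau\ge0$ and $\eta(t)=\shc(t)\shc(\tau)/\shc(\frac{t+\tau}2)^2$. If $\nu$ and $\eta\nu$ are finite positive measures, then $\Lambda_k(\nu)\le\Lambda_{[0,k]}(\eta\nu)$.
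\end{lemma}

\begin{proof}
Let $F$ be $[0,k]$-admissible and put $I(w)=\int_0^1e^{-uw}\de u$. Then
\[
F_t(w)I(w+\tau)=\int_0^{k+1}\chi_t(\lambda)e^{-\lambda w}\,\de\lambda,\qquad\chi_t(\lambda)=\sum_j\alpha_j(t)e^{-\tau(\lambda-\lambda_j)}\mathbf 1_{[\lambda_j,\lambda_j+1)}(\lambda),
\]
and $\chi_t(\lambda)$ is bounded. With $Z_{t,u}(w)=\sum_{l=0}^k\chi_t(l+u)e^{-lw}$ this becomes
\begin{equation}\label{eq:zak}
F_t(w)I(w+\tau)=\int_0^1e^{-uw}Z_{t,u}(w)\,\de u.
\end{equation}
Now set
\[
G_t(w)=\frac1{I(t+\tau)}\int_0^1e^{-ut}Z_{t,u}(w)\,\de u.
\]
This is a real polynomial of degree at most $k$ in $e^{-w}$. Its coefficients are bounded because $I(t)\le e^\tau I(t+\tau)$, and $G_t(t)=1$ by \eqref{eq:zak}. So $G$ is $\{0,\dots,k\}$-admissible.

Fix $\theta$ and let $w_m=\iu(\theta+2\pi m)$, $m\in\mathbb Z$. By \eqref{eq:zak}, the numbers $F_t(w_m)I(w_m+\tau)$ are the Fourier coefficients of $u\mapsto e^{-\iu u\theta}Z_{t,u}(\iu\theta)$ on $[0,1]$. The Cauchy--Schwarz inequality and Parseval's identity give
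\[
\abs{G_t(\iu\theta)}^2\le\frac{I(2t)}{I(t+\tau)^2}\int_0^1\abs{Z_{t,u}(\iu\theta)}^2\de u=\eta(t)\sum_m\frac{\abs{I(w_m+\tau)}^2}{I(2\tau)}\,\abs{F_t(w_m)}^2,
\]
where we used $I(2x)=e^{-x}\shc x$. The weights $\abs{I(w_m+\tau)}^2/I(2\tau)$ do not depend on $t$, and they add up to $1$, again by Parseval's identity. Integrating with respect to $\nu$ and taking the infimum over $F$ proves the lemma.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0\le a<b$, and let $h$, $q$, $\tau$ be as in \eqref{eq:notation}. For every $k\ge1$,
\begin{equation}\label{eq:main}
hq^k\,\frac{\Phi\big((k+\frac12)\tau\big)}{(k+\frac12)^2}\;\le\;E_k(x\log x,[a,b])\;\le\;hq^k\,\frac{\Phi(k\tau)}{k^2}.
\end{equation}
In particular \eqref{eq:intro} holds, and $E_k=hq^kk^{-2}\Phi(k\tau)(1+O(1/k))$ uniformly in $a$ and $b$.
\end{theorem}

\begin{proof}
The function $\log\shc x$ vanishes at $0$, is convex, and has derivative $\coth x-1/x\in(0,1)$ for $x>0$. Therefore
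\begin{equation}\label{eq:shc}
\shc(x)\shc(x')\le\shc(x+x')\le e^{x'}\shc(x),\qquad x,x'\ge0.
\end{equation}
From $\cosh t-\cosh\tau=2\sinh\frac{t+\tau}2\sinh\frac{t-\tau}2$ we find
\[
\frac{\de\nu_{k,\tau}}{\de\omega_{k,\tau}}(t)=\frac{\shc(\frac{t+\tau}2)\shc(\frac{t-\tau}2)}{\shc t}.
\]
By the second inequality in \eqref{eq:shc} and $\shc\ge1$, this ratio is at least $e^{-(t-\tau)/2}$. Thus $\nu_{k,\tau}\ge\omega_{N,\tau}$ for $N=k+\frac12$, and $\Lambda_k(\nu_{k,\tau})\ge\Lambda_{[0,N]}(\omega_{N,\tau})$. By the first inequality in \eqref{eq:shc},
\[
\eta(t)\,\frac{\de\nu_{k,\tau}}{\de\omega_{k,\tau}}(t)=\frac{\shc(\tau)\shc(\frac{t-\tau}2)}{\shc(\frac{t+\tau}2)}\le1,
\]
so Lemma~\ref{lem:period} gives $\Lambda_k(\nu_{k,\tau})\le\Lambda_{[0,k]}(\omega_{k,\tau})$. Now \eqref{eq:main} follows from \eqref{eq:exact} and \eqref{eq:scaling}, and \eqref{eq:intro} follows because $\Phi$ is nondecreasing.
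\end{proof}

Taking $\tau=\beta/k$ and letting $k\to\infty$, we see that the upper bound in \eqref{eq:main} becomes false if $\Phi$ is decreased at any single point $\beta$. The same choice shows that one best approximation problem of degree $k$ determines $\Phi(\beta)$ with relative error at most $1/k$. We can also identify the optimal constants in a bound of elementary form.

\begin{corollary}\label{cor:constants}
For all $0\le a<b$ and $k\ge1$,
\begin{equation}\label{eq:constants}
\Phi(0)\,\frac{(b-a)\,q^k}{2k(k+1)}\le E_k(x\log x,[a,b])\le\frac{(b-a)\,q^k}{2k(k+1)},
\end{equation}
and the constants $\Phi(0)$ and $1$ are both best possible.
\end{corollary}

\begin{proof}
In the variable $u=t-\tau$, the density of $\nu_{k,\tau}$ is
\[
e^{-ku}(1-e^{-u})\,\frac{1-q^2e^{-u}}{1-q^2e^{-2u}}.
\]
The last factor is at most $1$, so the total mass is at most $1/(k(k+1))$. This proves the upper bound. The same factor decreases with $q$, so $\Lambda_k(\nu_{k,\tau})\ge\Lambda_k(\nu_{k,0})$ by Lemma~\ref{lem:basic}(ii). Let $N=\sqrt{k(k+1)}$. Since $N-k\ge\sqrt2-1$ and $2(\sqrt2-1)^2>1/3$, we have $x\coth x\le1+x^2/3\le e^{2(N-k)x}$ for $x>0$. With $x=t/2$ this says that $\nu_{k,0}\ge\omega_{N,0}$, and \eqref{eq:scaling} gives the lower bound. Finally, by Theorem~\ref{thm:main} and \eqref{eq:Phi-bounds}, $k(k+1)E_k/(hq^k)$ tends to $\Phi(0)$ if $a=0$ and to $1$ if $a>0$.
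\end{proof}

\begin{remark}\label{rem:comparison}
Theorem~\ref{thm:main} and \eqref{eq:Phi-bounds} give the explicit estimate
\begin{equation}\label{eq:explicit}
E_k(x\log x,[a,b])\le\frac{(b-a)\,q^k}{4k^2}\cdot\frac{1+2k\tau}{1+k\tau},
\end{equation}
which is already strictly smaller than \eqref{eq:BRS} for every $k\ge2$ and every $\gamma$. To see this, put $\varrho=\sqrt\gamma$. The quotient of the bound \eqref{eq:BRS} by the bound \eqref{eq:explicit} is
\[
\frac{k^2}{k^2-1}\cdot\frac{1+\varrho^2+2k\varrho}{M},\qquad M=(1+\varrho)\,\frac{1+2k\tau}{1+k\tau}.
\]
From $\tau\le2\varrho/(1-\varrho)$ we obtain
\[
M\le1+2k\varrho+\varrho\,\frac{1-(4k^2-6k+1)\varrho}{1+(2k-1)\varrho}\le1+2k\varrho+\frac1{k^2}.
\]
In the last step we used $4k^2-6k+1\ge k^2$, which makes the third term negative unless $\varrho\le k^{-2}$. So the quotient exceeds $1$. Since $M<4$, it also exceeds $(1+2k\sqrt\gamma)/4$.
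\end{remark}

\begin{remark}\label{rem:Phi0}
The number $\Phi(0)=2\lim_kk^2E_k(f,[0,1])$ is Ibragimov's constant. The numerical value $0.453$ is quoted in \cite{JVHW}; we do not use it. A rigorous enclosure can be checked by hand. For $F_t(w)=1+(e^{-t}-\frac9{40})(e^{-w}-e^{-t})$, the moments $\int e^{-jt}\de\omega_{1,0}=\frac12(j+1)^{-2}$ give
\[
\int\abs{F_t(\iu\theta)}^2\de\omega_{1,0}(t)=0.47850\ldots-0.00015\ldots\cdot\cos\theta<0.48.
\]
The de la Vall\'ee Poussin bound at the points $0,\frac18,\frac23,1$ gives $E_2(f,[0,1])>0.0527$, and $\Phi(0)\ge8E_2(f,[0,1])$ by \eqref{eq:main}. Hence $0.42<\Phi(0)<0.48$. In particular $E_k(f,[0,b])<0.24\,b/k^2$, so the leading constant $1/4$ in \eqref{eq:BRS} is improved for $a=0$ as well.
\end{remark}

\section{Trace estimation}
\label{sec:trace}

\subsection{Probing methods}
\label{subsec:probing}

The graph of a symmetric matrix $A\in\R^{n\times n}$ joins $i\ne j$ when $[A]_{ij}\ne0$. For $d\ge1$, a \emph{distance-$d$ coloring} is a partition of the nodes into classes $V_\ell$ such that distinct nodes of one class are at distance greater than $d$. If $\vec v_\ell$ is the indicator vector of $V_\ell$, the probing estimate of $\trace f(A)$ is $\traceP_d(f(A))=\sum_\ell\vec v_\ell^Tf(A)\vec v_\ell$. By \eqref{eq:integral}, the resulting error in the entropy is
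\begin{equation}\label{eq:err}
\err_d(A):=S(A)-\traceP_d(-f(A))=\int_0^\infty s\sum_\ell\sum_{\substack{i,j\in V_\ell\\i\ne j}}[(A+sI)^{-1}]_{ij}\,\de s.
\end{equation}
This expression is positively homogeneous in $A$, so we do not need to assume that $\trace A=1$.

If the spectrum of $A$ lies in $[a,b]$, then $\abs{\err_d(A)}\le2nE_d(f,[a,b])$; see \cite[Theorem~4.4]{FSS} and \cite[Theorem~2.6]{FRS}. Together with Theorem~\ref{thm:main} and Corollary~\ref{cor:constants}, this gives the following bound.

\begin{corollary}\label{cor:probing}
Let $A\in\R^{n\times n}$ be symmetric with spectrum in $[a,b]$. For every distance-$d$ coloring,
\[
\abs{\err_d(A)}\le n\,(b-a)\,q^d\min\Big\{\frac{\Phi(d\tau)}{d^2},\ \frac1{d(d+1)}\Big\}.
\]
\end{corollary}

By Remark~\ref{rem:comparison}, this improves \cite[Corollary~3.2]{BRS} for all $d\ge2$. By the lower bound in Theorem~\ref{thm:main}, a substantial further gain requires a different argument.

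\subsection{Graph Laplacians}
\label{subsec:laplacians}

Let $\class[a,b]$ be the set of symmetric matrices, of any size, with nonpositive off-diagonal entries, nonnegative row sums and spectrum in $[a,b]$. The Laplacian of any graph with nonnegative weights belongs to $\class[0,b]$ when $b$ bounds its largest eigenvalue. For $A\in\class[a,b]$ and $s>0$, the matrix $A+sI$ is a nonsingular $M$-matrix, so its inverse is entrywise nonnegative \cite[Chapter~6]{BP}. Hence $\err_d(A)\ge0$, as was shown in \cite[Proposition~3.6]{BRS}.

To bound the error from above, we use the discrete maximum principle to replace each node with an average over a path. The averaging vectors have small Euclidean norm, and we apply the polynomial argument of \cite{FSS} to them.

\begin{lemma}\label{lem:paths}
Let $A\in\class[a,b]$, $s>0$ and $R=(A+sI)^{-1}$. Let $V$ be a set of nodes at mutual distance greater than $d$, and let $L\ge1$ be an integer with $k:=d-2(L-1)\ge0$. Then
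\[
\sum_{\substack{i,j\in V\\i\ne j}}[R]_{ij}\le\frac{2\abs V}{L}\,E_k\Big(\frac1{x+s},[a,b]\Big).
\]
\end{lemma}

\begin{proof}
Let $B_j$ be the set of nodes at distance at most $L-1$ from $j$, and let $\vec e_j$ be the $j$-th coordinate vector. We claim that if $\vec z\ge0$ vanishes on $B_j$, then there is $\vec y\ge0$ supported in $B_j$ such that
\begin{equation}\label{eq:claim}
\norm{\vec y}_2^2\le1/L,\qquad\vec e_j^TR\vec z\le\vec y^TR\vec z.
\end{equation}
Put $\vec w=R\vec z\ge0$. If $w_j=0$, take $\vec y=0$. Otherwise, note that at each node $v\in B_j$
\[
0=z_v=\Big(s+\sum_u[A]_{vu}\Big)w_v+\sum_{u\ne v}\abs{[A]_{vu}}\,(w_v-w_u).
\]
So if $w_v>0$, then $v$ has a neighbor $u$ with $w_u>w_v$. Starting from $j$, we obtain a path of $L$ nodes in $B_j$ along which $\vec w$ strictly increases. These nodes are distinct, and their indicator vector divided by $L$ satisfies \eqref{eq:claim}.

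From now on all indices range over $V$. The sets $B_j$ are at mutual distance at least $k+1$, so they are disjoint. For each $j$, apply \eqref{eq:claim} to $\vec z=\sum_{i\ne j}\vec e_i$ and call the result $\vec y_j$. Then, for each $i$, apply it at the node $i$ to $\vec z=\sum_{j\ne i}\vec y_j$ and call the result $\vec x_i$. Since $R$ is symmetric,
\[
\sum_{i\ne j}[R]_{ij}\le\sum_{i\ne j}\vec e_i^TR\vec y_j\le\sum_{i\ne j}\vec x_i^TR\vec y_j.
\]
Let $p\in\poly_k$ be the best approximation of $1/(x+s)$ on $[a,b]$, and let $\Delta=R-p(A)$. The entries of $p(A)$ vanish between nodes at distance greater than $k$, so $\vec x_i^Tp(A)\vec y_j=0$ for $i\ne j$. The last sum therefore equals
\[
\Big(\sum_i\vec x_i\Big)^T\Delta\Big(\sum_j\vec y_j\Big)-\sum_i\vec x_i^T\Delta\vec y_i.
\]
Because the $B_j$ are disjoint, each of the two terms has modulus at most $\norm\Delta_2\abs V/L$. Finally, $\norm\Delta_2\le E_k(1/(x+s),[a,b])$.
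\end{proof}

The worst-case error will be expressed through the Chebyshev expansion
\[
G(\theta):=f\big(h(\cosh\tau-\cos\theta)\big)=\sum_{j\ge0}c_j\cos j\theta.
\]
By \eqref{eq:integral}, \eqref{eq:kernel} and \eqref{eq:poisson}, for $j\ge2$ we have
\begin{equation}\label{eq:cj}
c_j=2h\int_\tau^\infty(\cosh t-\cosh\tau)\,e^{-jt}\,\de t=hq^{j-1}\Big(\frac1{j(j-1)}-\frac{q^2}{j(j+1)}\Big)>0,
\end{equation}
so the series converges absolutely. We set
\begin{equation}\label{eq:W}
W_d=\sum_{m\ge1}c_{m(d+1)}=2h\int_\tau^\infty\frac{\cosh t-\cosh\tau}{e^{(d+1)t}-1}\,\de t.
\end{equation}

\begin{theorem}\label{thm:probing}
Let $0\le a<b$ and $d\ge1$. Then
\begin{equation}\label{eq:worst}
W_d\le\sup\frac{\err_d(A)}n\le2e\,W_d,
\end{equation}
where the supremum is over all $n$, all $n\times n$ matrices $A\in\class[a,b]$ and all distance-$d$ colorings. Moreover,
\begin{equation}\label{eq:W-bounds}
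c_{d+1}\le W_d\le\zeta(3)\,c_{d+1},\qquad c_{d+1}=hq^d\,\frac{2+d(1-q^2)}{d(d+1)(d+2)}.
\end{equation}
In particular, every graph Laplacian $A$ with spectrum in $[0,b]$ satisfies
\begin{equation}\label{eq:cubic}
0\le\err_d(A)\le\frac{6.54\,nb}{d(d+1)(d+2)},
\end{equation}
and for no $d$ can the constant $6.54$ be replaced with a number smaller than $1$.
\end{theorem}

\begin{proof}
Write $D=d+1$. In the variables \eqref{eq:subst} we have $E_k(1/(x+s),[a,b])=e^{-kt}/(h\sinh^2t)$, by Remark~\ref{rem:chebyshev}. We apply Lemma~\ref{lem:paths} to each class in \eqref{eq:err}, with $L$ depending on $t$, and obtain
\[
\err_d(A)\le2nh\int_\tau^\infty(\cosh t-\cosh\tau)\,\Theta(t)\,\de t,\qquad\Theta(t)=\frac{e^{-(d-2L+2)t}}{L\sinh t}.
\]
In view of \eqref{eq:W}, the upper bound in \eqref{eq:worst} follows if we can choose $L$ with $2(L-1)\le d$ and $\Theta(t)\le2e/(e^{Dt}-1)$.

If $Dt<1$, take $L=\lfloor d/2\rfloor+1\ge D/2$. Then $\Theta(t)\le2/(Dt)\le2(e-1)/(e^{Dt}-1)$.

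If $Dt\ge1$, put $u=1-e^{-2t}$ and $L=\lfloor1/u\rfloor$. This choice is allowed, because $2(L-1)\le2/(e^{2t}-1)<1/t\le D$. The function $v\mapsto Lv(1-v)^{L-1}$ increases on $[0,1/L]$, and $1/(L+1)<u\le1/L$. Hence $Lu(1-u)^{L-1}\ge(L/(L+1))^L>1/e$, and
\[
\Theta(t)=\frac{2e^{-Dt}}{Lu(1-u)^{L-1}}\le\frac{2e}{e^{Dt}}\le\frac{2e}{e^{Dt}-1}.
\]

For the lower bound, let $\lap$ be the Laplacian of the cycle with $n=MD$ nodes, $M\ge2$, and color the nodes by their residue modulo $D$. The matrix $A=aI+\frac h2\lap$ belongs to $\class[a,b]$, and $f(A)$ acts on the Fourier mode of frequency $\theta\in\frac{2\pi}n\mathbb Z$ as multiplication by $G(\theta)$. The matrix $\sum_\ell\vec v_\ell\vec v_\ell^T$ is $M$ times the orthogonal projector onto the $D$-periodic vectors, which are spanned by the modes with $\theta\in\frac{2\pi}D\mathbb Z$. Therefore
\[
\err_d(A)=M\sum_{l=0}^{D-1}G\Big(\frac{2\pi l}D\Big)-\sum_{l=0}^{n-1}G\Big(\frac{2\pi l}n\Big)=n\,(W_d-W_{n-1}),
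\]
and $W_{n-1}\to0$ as $M\to\infty$.

To prove \eqref{eq:W-bounds}, note that for $m\ge1$ and $t\ge m\tau$ the Taylor series of $\cosh$ gives
\[
\cosh(t/m)-\cosh\tau\le m^{-2}(\cosh t-\cosh m\tau)\le m^{-2}(\cosh t-\cosh\tau).
\]
Replacing $t$ with $t/m$ in the integral \eqref{eq:cj} for $c_{mD}$, we deduce $c_{mD}\le c_D/m^3$. The last assertions are the case $q=1$, $h=b/2$, since $2e\zeta(3)<6.54$ and the matrices $\frac h2\lap$ are graph Laplacians.
\end{proof}

The rate $d^{-3}$ depends on the structure of $A$, and not only on its spectral interval.

\begin{example}\label{ex:cube}
Let $D=d+1$, let $H$ be the adjacency matrix of the hypercube $\{0,1\}^{2D}$ divided by $2D$, and let $A=bH^2$. The spectrum of $A$ lies in $[0,b]$. In the graph of $A$, a node $v$ and its antipode $\bar v$ are at distance $D$, so the antipodal pairs form a distance-$d$ coloring. The Walsh functions of weight $D+l$ are eigenvectors of $A$ with eigenvalue $bl^2/D^2$. Hence, for $s=bu^2/D^2$,
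\[
(-4)^D\,s\,[(A+sI)^{-1}]_{v\bar v}=\sum_{l=-D}^D(-1)^l\binom{2D}{D+l}\frac{u^2}{l^2+u^2}=\binom{2D}D\prod_{l=1}^D\Big(1+\frac{u^2}{l^2}\Big)^{-1},
\]
where the second equality is a partial fraction expansion. The product is at least $e^{-\pi^2u^2/6}$, and $4^{-D}\binom{2D}D\ge1/(2\sqrt D)$. From \eqref{eq:err} we conclude that
\[
\frac{\abs{\err_d(A)}}n\ge\frac{b}{2D^{5/2}}\int_0^\infty2u\,e^{-\pi^2u^2/6}\,\de u=\frac{3b}{\pi^2(d+1)^{5/2}}.
\]
Thus no bound of the form $Cnb/d^3$ holds for all positive semidefinite matrices.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

We have determined the error of best polynomial approximation of $x\log x$ within a factor $(1+\frac1{2k})^2$, for all degrees and all intervals in $[0,\infty)$, by means of an exact formula for positive superpositions of resolvents. For symmetric diagonally dominant $M$-matrices we have also found the worst-case error of probing within an absolute constant, which justifies the exponent $3$ used heuristically in \cite{BRS} for the graph entropy. Three questions remain open. We have no closed form for $\Phi$. We do not know the exact value of the supremum in \eqref{eq:worst}. Finally, for arbitrary symmetric matrices with spectrum in $[0,b]$, Example~\ref{ex:cube} and Corollary~\ref{cor:probing} only place the worst-case order of the probing error between $d^{-5/2}$ and $d^{-2}$.

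\end{document}
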